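# Optimal separations between tolerant sample and query algorithms and quantum state inputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cotler, Huang and McClean found a learning task on well separated $2^n$-dimensional vectors that takes a constant number of sample and query (SQ) accesses but $\Omega(2^{n/2})$ copies of the corresponding quantum states. We determine how large such a separation can be for *tolerant* SQ algorithms, which remain correct when each input is moved by a distance $\epsilon$. We consider tasks with a constant number of unit vectors as input and a unique classical answer, and we assume $2^{-n/40}\le\epsilon\le\epsilon_0$ for a small constant $\epsilon_0$. Among the tasks solved tolerantly with $q$ accesses, the largest copy complexity is $\Theta(2^n\epsilon^{-2}\min\{1,q/n\})$. For nonnegative vectors and fixed $\epsilon$, it is $\Theta(2^n\min\{1,q/n\}^3)$. The lower bounds come from reading parities of integer vectors. The upper bounds come from a general simulation that uses collective measurements and unrestricted classical processing. Without tolerance, a single query can be worth as many copies as tomography.

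## I. Introduction

Dequantization compares quantum algorithms that receive copies of a state $|x\rangle=\sum_i x_i|i\rangle$ with classical algorithms that have SQ access to $x\in\mathbb C^d$, where $d=2^n$ [2]. Cotler, Huang and McClean [1] showed that this comparison can favor the classical side exponentially. Their minus sign search problem needs $\Omega(d)$ copies, but its inputs are exponentially close to one another. Their main example, the real vector search problem, survives perturbations of constant size and needs $\Omega(\sqrt d)$ copies. Both take $O(1)$ SQ accesses.

How far can the second separation be improved? If the SQ algorithm tolerates perturbations of size $\epsilon$, we can perform tomography with $O(d/\epsilon^2)$ copies and run it on the estimates. The question is whether a few SQ accesses can force anything close to this cost.

In this work we answer the question up to constant factors, for tasks with a constant number of inputs and a unique classical answer. For $d^{-1/40}\le\epsilon\le\epsilon_0$, the hardest task solved with tolerance $\epsilon$ by $q$ accesses needs
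$$
\Theta\Big(\frac{d}{\epsilon^2}\min\Big\{1,\frac qn\Big\}\Big)\tag{1}
$$
copies. Thus $n$ accesses can be as expensive to replace as tomography, while $o(n)$ accesses never are. The lower bound uses real vectors and nonadaptive queries. The upper bound covers adaptive algorithms that sample and that read entries exactly, and it makes no claim about running time.

Both examples in [1] hide their answer in the phases of the amplitudes. We also find the largest separation when there are no phases. For nonnegative inputs and fixed $\epsilon\le\epsilon_0$, the answer is
$$
\Theta\big(d\,\min\{1,q/n\}^3\big).\tag{2}
$$

Several earlier results are related. Caro, Naik and Slote [3] separated $O(1)$ classical queries from $\Omega(\sqrt d)$ copies in property testing. Tang, Wright and Zhandry [4] showed that testing whether a state is real takes $\Omega(d^{1/4})$ calls to a preparation unitary and its inverse. For nonnegative vectors, random subset states give exponential lower bounds, though smaller than $\sqrt d$ [5]. An approximate form of SQ access that copies can implement is studied in [8].

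The strongest earlier separation we know of is implicit in distribution testing. Estimating the distance of a distribution $p$ from uniform to small constant accuracy takes $O(1)$ samples and probability queries [6], but $\Omega(d/n)$ samples alone [7]. Attaching independent random phases to the amplitudes $\sqrt{p_i}$ makes copies no more useful than samples. We therefore regard the separation of $O(1)$ from $\Omega(d/n)$, for complex vectors and constant $\epsilon$, as known. Our contributions are the lower bounds as functions of $q$ and $\epsilon$, the nonnegative case, and the simulation showing that no tolerant task does better.

The simulation borrows several ideas. Setting aside frequently queried coordinates and reweighting the others comes from conversions of local algorithms on strings into sample-based algorithms [9–11]. Band-limited deconvolution and the addition of imaginary noise come from statistics [13, 14], where logarithmic savings for particular nonsmooth functionals are well known [12].

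We first review the model and treat a toy problem that needs one query. We then prove the general lower bound, followed by the simulation. We end with comments on the role of tolerance and a discussion.

## II. A brief review on SQ access and tolerance

We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_1$ for the trace norm, and $\mathrm i$ for the imaginary unit. The number of inputs is a constant $C\ge2$, on which implied constants may depend. Throughout, $n$ is large, $q\ge1$, and
$$d^{-1/40}\le\epsilon\le\epsilon_0,$$
where $\epsilon_0\le1/10$ is an absolute constant chosen in Lemma 2. When we call $\epsilon$ fixed, constants may also depend on it.

**Definition 1 (SQ access).** For a unit vector $x\in\mathbb C^d$, the oracle $\mathrm{SQ}(x)$ has two operations. Sample returns $i$ with probability $|x_i|^2$, and Query$(i)$ returns $x_i$ exactly.

We omit the norm query, which would always return 1. An algorithm with $q$ accesses is a measurable, randomized, adaptive procedure that halts after at most $q$ operations, whatever answers it receives.

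**Definition 2 (Tolerance and copy complexity).** A *task* is a function $F$ from a set of $C$-tuples of unit vectors to a finite set. Put $\operatorname{dist}(x,y)=\min_\phi\|y-e^{\mathrm i\phi}x\|$.

An SQ algorithm solves $F$ with *tolerance* $\epsilon$ if the following holds for every $(x_1,\dots,x_C)$ in the domain and all unit vectors $y_k$ with $\operatorname{dist}(x_k,y_k)\le\epsilon$. Given $\mathrm{SQ}(y_1),\dots,\mathrm{SQ}(y_C)$, it outputs $F(x_1,\dots,x_C)$ with probability at least $0.9$.

The *copy complexity* of $F$ is the least $N$ for which some joint measurement on $N$ copies of each $|x_k\rangle$ outputs $F(x_1,\dots,x_C)$ with probability at least $0.9$ on the whole domain.

Suppose an algorithm estimates a phase-invariant 1-Lipschitz function to within $\epsilon$ on all unit vectors. Then it distinguishes values $5\epsilon$ apart with tolerance $\epsilon$. The real vector search problem is of this kind. The 2-Lipschitz function $|\sum_i y_i^2|$ equals 1 on real vectors and is near 0 on typical complex ones, and it can be estimated by averaging $y_i/\bar y_i$ over sampled indices.

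Both our lower and upper bounds use the following form of a classical construction [15]. With $\operatorname{sinc}z=(\sin z)/z$, define
$$
\kappa(z)=\kappa_0\prod_{j\ge1}\operatorname{sinc}^2(z/j^2),\qquad r(u)=\tfrac14e^{-\sqrt{|u|}} .
$$
Here $\kappa_0$ makes the even entire function $\kappa$ a probability density on $\mathbb R$. The function $r$ is also a probability density. Let $m_j=\int u^j\kappa(u)\,du$.

**Lemma 1 (A band-limited density).**

(a) There is a constant $B\ge1$ such that $|\kappa(u+\mathrm ih)|\le Be^{4|h|}r(u)$ for all real $u,h$.

(b) For $L\ge4$ and $c\in\{0,1\}$, the weights $\nu_c(b)=\frac2L\kappa(b/L)$ on $b\in2\mathbb Z+c$ form a probability distribution whose $j$th moment is $m_jL^j$.

*Proof.* We have $|\operatorname{sinc}z|\le e^{|\operatorname{Im}z|}\min\{1,1/|\operatorname{Re}z|\}$ and $2\sum_j j^{-2}<4$. Each $j\le\sqrt{|u|/e}$ contributes an additional factor of at most $e^{-2}$ to the product. The product is therefore at most $e^{4|h|+2-\sqrt{|u|}}$ in modulus, which proves (a).

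By (a) and a contour shift, the Fourier transform of $u^j\kappa(u)$ vanishes outside $[-4,4]$. Apply Poisson summation on a shifted grid of spacing $2/L$. The nonzero dual frequencies have modulus at least $\pi L>4$, so the Riemann sum equals the integral. This proves (b). ∎

## III. Separation for a toy problem

Put $\Lambda=\sqrt d/(200\epsilon)$. Call $a\in\mathbb Z^d$ *admissible* if $\big|\|a\|-\Lambda\big|\le\epsilon\Lambda$. Our problems have two inputs, and for $C>2$ we pad them with fixed vectors.

**Definition 3 (Odd vector search problem).** The inputs $x_1,x_2$ are the normalizations of two admissible vectors. One of these has only odd entries and the other has only even entries. The goal is to identify the odd one.

**Proposition 1.** One Query solves the odd vector search problem with tolerance $\epsilon$.

*Proof.* Let $a$ be admissible and let $\operatorname{dist}(a/\|a\|,y)\le\epsilon$. By the triangle inequality,
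$$
\sum_i\big(\Lambda|y_i|-|a_i|\big)^2\le(2\epsilon\Lambda)^2=d/10^4 .
$$
Rounding $\Lambda|y_i|$ to the nearest integer therefore gives $|a_i|$ for all but at most $d/2500$ indices. Query a uniformly random entry of the first input, round it in this way, and read its parity. ∎

For the quantum lower bound we pass to coherent states, which turn independent entries into tensor products. For $z\in\mathbb C$, define the rank-one operator
$$
\Pi(z)=e^{-z^2}\sum_{j,k\ge0}\frac{z^{j+k}}{\sqrt{j!\,k!}}\,|j\rangle\langle k| .
$$
For real $z$ this is the coherent state of amplitude $z$. It is an entire function with values in the trace class, and
$$
\|\Pi(z)\|_1=|e^{-z^2}|\,e^{|z|^2}=e^{2(\operatorname{Im}z)^2}.\tag{3}
$$

**Lemma 2 (Hiding one parity).** Consider either of the following settings.

(i) $T\ge1$ and $\alpha^2=1/(2T)$.

(ii) $T$ exceeds a constant depending on $\epsilon$, and $\alpha^2=1/(8T^3)$.

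There are distributions $\pi_0$ on the even integers and $\pi_1$ on the odd integers such that
$$
\mathbb E_{\pi_c}a^2\in\big[1-\tfrac\epsilon2,1+\tfrac\epsilon2\big]\,\Lambda^2/d,\qquad \mathbb E_{\pi_c}a^4=O(\Lambda^4/d^2),
$$
and such that the states $\rho_c=\mathbb E_{a\sim\pi_c}\Pi(\alpha a)$ satisfy $\|\rho_0-\rho_1\|_1\le20Be^{-T}$. In setting (ii), both distributions are supported on nonnegative integers.

*Proof.* In setting (i), put $p=1$ and $\chi(z)=1$. In setting (ii), put $p=2$ and $\chi(z)=e^{-z^2/T}$. Define $L$ by
$$m_{2p}L^{2p}=\Lambda^2/d=(200\epsilon)^{-2}.$$
We choose $\epsilon_0$ so that $L\ge4$ in both settings.

Draw $b\in2\mathbb Z+c$ with probability $\nu_c(b)\chi(b)/M_c$, where $M_c$ is the normalization. Let $\pi_c$ be the law of $a=b^p$, which has the same parity as $b$.

In setting (i), $M_c=1$ and the moment bounds follow from Lemma 1(b). In setting (ii), dominated convergence gives $M_c\to1$, $\mathbb Ea^2\to m_4L^4$ and $\mathbb Ea^4\to m_8L^8$ as $T\to\infty$. So for large $T$ the moment bounds hold and $M_c\ge1/2$.

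Let $f(z)=\frac2L\kappa(z/L)\chi(z)\Pi(\alpha z^p)$, so that
$$M_0\rho_0-M_1\rho_1=\sum_{b\in\mathbb Z}(-1)^bf(b).$$
Take $z=u+\mathrm ih$ with $|h|\le T$. By (3), the quantity $|\chi(z)|\,\|\Pi(\alpha z^p)\|_1$ equals $e^{2\alpha^2h^2}$ in setting (i) and $e^{(h^2-u^2)/T+8\alpha^2u^2h^2}$ in setting (ii). Both are at most $e^T$. Lemma 1(a) and $L\ge4$ then give
$$
\|f(u+\mathrm ih)\|_1\le\frac{2B}{L}\,r(u/L)\,e^{2T}.
$$

Integrate $f(z)/(2\mathrm i\sin\pi z)$ around rectangles with horizontal sides at height $\pm T$ and vertical sides at half-integers tending to $\pm\infty$. The residues give the alternating sum. On the vertical sides $|\sin\pi z|\ge1$, so their contribution tends to zero. On the horizontal sides $|\sin\pi z|\ge\sinh\pi T$. Hence
$$
\|M_0\rho_0-M_1\rho_1\|_1\le\frac{2Be^{2T}}{\sinh\pi T}\le5Be^{-T}.
$$
Taking the trace gives the same bound on $|M_0-M_1|$. Therefore $M_0\|\rho_0-\rho_1\|_1\le10Be^{-T}$. ∎

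**Lemma 3 (From coherent states to copies).** Use Lemma 2 with $T=O(n)$. For each $\ell\in\{0,1\}$, independently generate a vector $a^\ell$ by drawing a pattern $c\in\mathbb F_2^d$ from a distribution $\mathcal D_\ell$ and then drawing independent entries from $\pi_{c_1},\dots,\pi_{c_d}$. Suppose that the states
$$\Gamma_\ell=\mathbb E_{c\sim\mathcal D_\ell}\bigotimes_i\rho_{c_i}$$
satisfy $\|\Gamma_0-\Gamma_1\|_1\le1/2$.

Suppose an algorithm receives $N$ copies of each normalized vector, with the two vectors in unknown order. If it finds the order with probability at least $0.9$ whenever both are admissible, then $N>\alpha^2\Lambda^2/4$.

*Proof.* Given the pattern, Chebyshev's inequality shows that $|\|a\|^2-\Lambda^2|\le\epsilon\Lambda^2$ except with probability $O(1/(\epsilon^2d))=o(1)$. On this event $a$ is admissible.

Identify the space of $d$ modes with $\bigoplus_M\mathrm{Sym}^M(\mathbb C^d)$. The state $\bigotimes_i\Pi(\alpha a_i)$ then has state vector
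$$e^{-\alpha^2\|a\|^2/2}\bigoplus_M(\alpha a)^{\otimes M}/\sqrt{M!}.$$
Measuring $M$ yields a Poisson number of copies of $a/\|a\|$, with mean $\alpha^2\|a\|^2$. For admissible $a$ this mean is at least $0.81\alpha^2\Lambda^2$, which tends to infinity.

If $N\le\alpha^2\Lambda^2/4$, we can therefore distinguish $\Gamma_0\otimes\Gamma_1$ from $\Gamma_1\otimes\Gamma_0$ with probability $0.9-o(1)$. Their difference has trace norm at most 1, so Helstrom's bound limits the success probability to $3/4$. This is a contradiction. ∎

**Proposition 2.** The odd vector search problem has copy complexity $\Omega(d/(n\epsilon^2))$. For fixed $\epsilon$, its restriction to nonnegative inputs has copy complexity $\Omega(d/n^3)$.

*Proof.* Take $T=n$ and let $\mathcal D_\ell$ be the constant pattern $(\ell,\dots,\ell)$. Then $\|\Gamma_0-\Gamma_1\|_1\le20Bde^{-n}=o(1)$. Apply Lemma 3 in settings (i) and (ii). ∎

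The factors of $n$ arise because $d$ separate entries each reveal the answer, so each must be hidden to accuracy about $1/d$. With more queries, we can spread the answer over several entries and hide each one less well.

## IV. Optimal separation for the coded parity search problem

We use a standard construction from secret sharing with random codes [17].

**Lemma 4 (A pair of cosets).** For each $q$ there are a subspace $V\subseteq\mathbb F_2^q$ and a vector $w$ such that every word in $V+w$, and every word in $V^*=\{\xi\in V^\perp:\xi\cdot w=1\}$, has weight at least $q/20$.

*Proof.* For $q\le20$, take $V=\{0\}$ and $w=(1,\dots,1)$.

Otherwise choose a uniformly random basis $g_1,\dots,g_q$, with dual basis $h_1,\dots,h_q$. Put $j=\lceil q/2\rceil$, $w=g_1$ and $V=\operatorname{span}(g_2,\dots,g_j)$. Then $V^*=h_1+\operatorname{span}(h_{j+1},\dots,h_q)$. Each of the two cosets has at most $2^{q/2}$ elements, each uniformly distributed over the nonzero words. At most $2^{0.29q}$ words have weight below $q/20$. The failure probability is thus at most $2\cdot2^{0.79q}/(2^q-1)<1$. ∎

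**Definition 4 (Coded parity search problem).** Let $q\le n$, and split the first $q\lfloor d/q\rfloor$ coordinates into blocks of length $q$. An admissible vector has *type* $\ell\in\{0,1\}$ if every block, reduced modulo 2, lies in $V+\ell w$. The inputs are the normalizations of one vector of each type. The goal is to identify the one of type 1.

For $q=1$ this is the odd vector search problem.

**Proposition 3.** The coded parity search problem is solved with tolerance $\epsilon$ by $q$ nonadaptive Query operations.

*Proof.* Query a uniformly random block of the first input and round as in Proposition 1. Decode the parities to the nearer of $V$ and $V+w$. Decoding can fail only if at least $q/40$ entries of the block were rounded incorrectly. There are at most $d/2500$ such entries in total, and at least $d/(2q)$ blocks. The error probability is at most $80/2500<0.1$. ∎

**Theorem 1.** For $1\le q\le n$ and $d^{-1/40}\le\epsilon\le\epsilon_0$, the coded parity search problem has copy complexity $\Omega(qd/(n\epsilon^2))$. For fixed $\epsilon$, its restriction to nonnegative inputs has copy complexity $\Omega(d(q/n)^3)$.

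*Proof.* Apply Lemma 2 with $T=T_0n/q$. Here $T_0$ is a large constant, which depends on $\epsilon$ only in setting (ii). Under $\mathcal D_\ell$, let the blocks be independent and uniform in $V+\ell w$, and give leftover coordinates parity zero.

Write $\rho_c=\Delta_0+(-1)^c\Delta_1$, where $\|\Delta_0\|_1=1$ and $\|\Delta_1\|_1\le\delta:=10Be^{-T}\le1$. The average state of one block is
$$
\omega_\ell=\mathbb E_{c\in V+\ell w}\bigotimes_{i=1}^q\rho_{c_i}
=\sum_{\xi\in V^\perp}(-1)^{\ell\,\xi\cdot w}\bigotimes_{i=1}^q\Delta_{\xi_i}.
$$
Only words in $V^*$ contribute to $\omega_0-\omega_1$. Lemma 4 gives $\|\omega_0-\omega_1\|_1\le2^{q+1}\delta^{q/20}$. Summing over the blocks,
$$
\|\Gamma_0-\Gamma_1\|_1\le d\,2^{q+1}(10B)^{q/20}e^{-T_0n/20}\le1/d\tag{4}
$$
for large $T_0$, since $q\le n$. Lemma 3 gives the lower bound $\Lambda^2/(8T)$ in setting (i) and $\Lambda^2/(32T^3)$ in setting (ii). ∎

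For $q>n$ we use the problem with blocks of length $n$. This proves the lower bounds in (1) and (2).

## V. Simulating tolerant SQ algorithms from measurement data

We now show that Theorem 1 cannot be improved. The only quantum operation we need is the covariant measurement for pure states [16], applied to a Poisson number of copies. By a *standard complex Gaussian* we mean a variable whose real and imaginary parts are independent standard normals.

**Lemma 5 (Gaussian data).** Suppose $d/\sigma^2\to\infty$. From $\lceil3d/\sigma^2\rceil$ copies of $|x\rangle$ we can produce, up to total variation error $o(1)$, three vectors
$$
Z^{(j)}=\sqrt d\,e^{\mathrm i\phi}x+\sigma g^{(j)},\qquad j=1,2,3.
$$
Here $\phi$ is uniform, and the entries of the $g^{(j)}$ are standard complex Gaussians, independent of each other and of $\phi$.

*Proof.* Put $\lambda=3d/(2\sigma^2)$ and draw $M\sim\mathrm{Poisson}(\lambda)$. With probability $1-o(1)$ we have $M\le2\lambda$. Measure $M$ copies with the POVM
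$$\pi^{-d}e^{-\|z\|^2}(|z\rangle\langle z|)^{\otimes M}\,dz/M!,\qquad z\in\mathbb C^d,$$
on the symmetric subspace. Averaged over $M$, the outcome has density
$$
\pi^{-d}e^{-\|z\|^2-\lambda}\sum_M\frac{\lambda^M|\langle z|x\rangle|^{2M}}{M!^2}
=\mathbb E_\phi\,\pi^{-d}e^{-\|z-\sqrt\lambda e^{\mathrm i\phi}x\|^2}.
$$
So $Z=\sqrt{d/\lambda}\,z$ has the required form, with noise variance $\sigma^2/3$ per real coordinate. Draw independent centered Gaussian vectors $\xi_1,\xi_2,\xi_3$ of variance $\sigma^2$ per real coordinate, and set $Z^{(j)}=Z+\xi_j-(\xi_1+\xi_2+\xi_3)/3$. ∎

**Theorem 2.** Let $d^{-1/40}\le\epsilon\le\epsilon_0$. If a task is solved with tolerance $\epsilon$ by $q$ SQ accesses, then its copy complexity is
$$O\big(d\,\epsilon^{-2}\min\{1,q/n\}\big).$$
If all its inputs are nonnegative, its copy complexity is also $O(d\,\epsilon^{-4}\min\{1,q/n\}^3)$.

Tolerance lets us perturb every entry by noise drawn from $\kappa$. Because $\kappa$ is entire, the output probabilities on the perturbed input have unbiased estimators, even from very noisy data. We allow their variance to grow by a small power of $d$, and recover this loss by averaging over executions that read different entries.

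*Proof.* Let $\gamma,\eta\in(0,1)$ be small constants chosen below. Apart from the number of copies, the implied constants in the proof do not depend on them.

If $q>\eta n$, apply Lemma 5 with $\sigma=\epsilon/4$. With probability $1-o(1)$, each normalized $Z^{(1)}$ is within distance $\epsilon$ of its input. Run the SQ algorithm three times on these estimates and take the majority.

From now on assume $q\le\eta n$, and put
$$
s=\eta n/q\in[1,n],\qquad\tau=\gamma\epsilon .
$$
We treat the two claims together, with the following choices.

| Case | $\sigma^2$ | $m$ | $\Phi:\mathbb R^m\to\mathbb C$ |
|---|---|---|---|
| general | $\tau^2s$ | 2 | $\Phi(u)=u_1+\mathrm iu_2$ |
| nonnegative | $\tau^4s^3$ | 1 | $\Phi(u)=u^2$ |

Apply Lemma 5 to each input. This uses the claimed number of copies, and everything that follows is classical. We index the entries of all inputs together by $i\in I=[C]\times[d]$. For $v\in\mathbb C^I$, we write $v^k$ for the part belonging to input $k$.

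For $t\in\mathbb C^m$, let $K_t$ be the image under $\Phi$ of the complex measure
$$\tau^{-m}\prod_{j=1}^m\kappa\big((u_j-t_j)/\tau\big)\,du$$
on $\mathbb R^m$. For real $t$ it is the law of $\Phi(t+\tau W)$, where $W$ has independent components of density $\kappa$. For real $t$, define $J_t$ in the same way with $r$ in place of $\kappa$.

Write $|\cdot|$ for the $\ell_1$ norm on $\mathbb C^m$ and for the variation of a measure, and put $B_1=(eB)^2$. Lemma 1(a) and $r(u+h)\le e^{1+|h|}r(u)$ give
$$
|K_{t+\tau\zeta}|\le B_1e^{5|\zeta|}J_t,\qquad J_{t+\tau h}\le B_1e^{|h|}J_t\tag{5}
$$
for real $t,h$ and complex $\zeta$.

**Step 1: Preparing the data.** Condition on the phases $\phi$ and the vectors $Z^{(3)}$. We claim that, with probability $1-o(1)$ over these, we are in the following situation.

There is an unknown $\theta\in\mathbb C^I$ with $\theta_i=\Phi(t_i)$ and $t_i\in\mathbb R^m$. Each $\theta^k$ is a scalar multiple of $x_k$, and $d-d^{0.6}\le\|\theta^k\|^2\le d$. We know numbers $R_k\ge\sqrt d$, and we hold mutually independent random variables
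$$\hat t_i=t_i+\tau\zeta_i,\qquad \hat t_i'=t_i+\tau\zeta_i'\qquad(i\in I)$$
in $\mathbb C^m$, where $\zeta_i$ and $\zeta_i'$ have the same law. These satisfy:

- **(D1)** $\mathbb EK_{\hat t_i}=K_{t_i}$.
- **(D2)** $\mathbb Ee^{10|\zeta_i|}\le e^{O(s)}$, and $\max_i|\zeta_i'|\le n^2$ with probability $1-o(1)$.
- **(D3)** $R_k^2=\sum_{i\in\{k\}\times[d]}\int|v|^2\,dK_{t_i}(v)+2d^{0.9}+O(d^{0.6})$.

We construct $\hat t$ from $Z^{(1)}$. The same construction on $Z^{(2)}$ gives $\hat t'$.

*General case.* Let $\theta^k=\sqrt d\,e^{\mathrm i\phi_k}x_k$. With fresh standard normals $\xi_i,\xi_i'$, set
$$
\hat t_i=\big(\operatorname{Re}Z_i^{(1)}+\mathrm i\sigma\xi_i,\ \operatorname{Im}Z^{(1)}_i+\mathrm i\sigma\xi_i'\big).
$$
The two components of $\zeta_i$ are independent, and each has the form $\sqrt s\,g$ with $g$ a standard complex Gaussian.

Property (D2) follows from $10\sqrt s|g|\le|g|^2/4+100s$, together with $\mathbb Ee^{|g|^2/4}=2$ and $\Pr(|g|>n)=e^{-n^2/2}$. Since $g$ is rotation invariant and $\kappa$ is entire, the mean value property gives (D1). The exchange of integrals is justified by (5) and (D2). Finally, $R_k^2=d(1+2m_2\tau^2)+2d^{0.9}$ satisfies (D3).

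*Nonnegative case.* We first remove the phase of each input. Write $\vartheta=\sqrt d\,x_k$ and $Q=\sum_i\vartheta_i^3\ge d$. The statistic $\sum_i|Z^{(3)}_i|^2Z^{(3)}_i$ has mean $e^{\mathrm i\phi}\sum_i(\vartheta_i^3+4\sigma^2\vartheta_i)$. Since $\sigma\le n^{3/2}$ and $\vartheta_i\le\sqrt d$, its variance is at most
$$
\operatorname{poly}(n)\sum_i(1+\vartheta_i^4)\le\operatorname{poly}(n)\,Q^2/\sqrt d .
$$
With probability $1-o(1)$, its argument therefore estimates $\phi$ with an error $\psi$ satisfying $|\psi|\le d^{-1/5}$. Also, $|\sum_iZ_i^{(3)}|=\sum_i\vartheta_i+O(d^{0.6})$ with probability $1-o(1)$.

Rotate $Z^{(1)}$ back by the estimated phase, take real parts, and add fresh imaginary Gaussian noise of variance $\sigma^2$. This gives $\theta_i+\sigma g_i$, where $\theta^k=\vartheta\cos\psi$ and the $g_i$ are independent standard complex Gaussians. Put $t_i=\sqrt{\theta_i}$, and let $\hat t_i$ be the principal square root of $\theta_i+\sigma g_i$.

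Since $|\hat t_i-t_i|\le|\hat t_i+t_i|$, we have $|\hat t_i-t_i|^2\le\sigma|g_i|$. Equivalently,
$$|\zeta_i|\le s^{3/4}|g_i|^{1/2}.$$
Young's inequality gives $10|\zeta_i|\le|g_i|^2/4+O(s)$, and (D2) follows as before.

Because $\Phi$ and $\kappa$ are even, $K_t$ is also the image of the density
$$\frac1{2\tau}\big[\kappa((u-t)/\tau)+\kappa((u+t)/\tau)\big].$$
This is an even entire function of $t$, hence an entire function of $t^2$. As $\hat t_i^2=t_i^2+\sigma g_i$, the mean value property again gives (D1).

Finally, $\int|v|^2dK_{t_i}=\theta_i^2+6m_2\tau^2\theta_i+m_4\tau^4$. So (D3) holds with
$$
R_k^2=d+6m_2\tau^2\Big|\sum_iZ_i^{(3)}\Big|+m_4\tau^4d+2d^{0.9},
$$
where the sum is over the entries of input $k$.

**Step 2: Expanding the algorithm.** For any $v\in\mathbb C^I$, run the SQ algorithm formally as follows. Answer a Query to entry $i$ of input $k$ with $v_i/R_k$. At a Sample from input $k$, branch over its entries, giving entry $i$ the weight $|v_i|^2/R_k^2$. The weight of a path is the product of its branch weights. Its *support* is the set of entries queried or sampled.

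Let $f_{\ell,S}(v)$ be the total weight of the paths with output $\ell$ and support exactly $S$, averaged over the algorithm's coins. This function is nonnegative, depends only on $(v_i)_{i\in S}$, and vanishes unless $|S|\le q$. Put
$$
f_S=\sum_\ell f_{\ell,S},\qquad P_\ell=\sum_Sf_{\ell,S},\qquad P=\sum_\ell P_\ell .
$$
The weights at a Sample from input $k$ sum to $\|v^k\|^2/R_k^2$. Hence
$$
\min_k\min\{1,\|v^k\|^2/R_k^2\}^q\le P(v)\le\max_k\max\{1,\|v^k\|^2/R_k^2\}^q.\tag{6}
$$

**Step 3: Perturbing the input.** Let $v_i=\Phi(t_i+\tau w_i)$ with $w_i=W_i+h_i$. The components of the $W_i$ are independent, and either all have density $\kappa$ or all have density $r$. The shifts $h_i\in\mathbb R^m$ are deterministic, satisfy $|h_i|\le n^2$, and are nonzero for at most $d^{0.3}$ indices. We claim that
$$
\mathbb EP(v)^2\le e^{O(q)}.\tag{7}
$$
We also claim that when the density is $\kappa$, the correct answer $\ell^*$ satisfies
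$$
\mathbb EP_{\ell^*}(v)\ge0.9-o(1),\qquad\sum_{\ell\ne\ell^*}\mathbb EP_\ell(v)\le0.1+o(1).\tag{8}
$$

Put $\beta_i=1+|\theta_i|$, so that $\sum_i\beta_i\le\sum_i\beta_i^2=O(d)$. For both choices of $\Phi$,
$$
|v_i-\theta_i|^2\le\tau^2X_i,\qquad X_i:=\beta_i(1+|w_i|)^4 .\tag{9}
$$
Let $X=\sum_iX_i$. By Cauchy–Schwarz, the shifted indices contribute at most $\operatorname{poly}(n)d^{0.65}$ to $\mathbb EX$. Thus $\mathbb EX=O(d)$.

Since $\kappa\le Br$ and $\int|u|^pr(u)\,du=(2p+1)!$, we have $\|X_i\|_{L^p}\le\operatorname{poly}(n)\beta_i$ for integers $2\le p\le2n$. Symmetrization and Khintchine's inequality give
$$
\|X-\mathbb EX\|_{L^p}\le2\sqrt p\,\Big(\sum_i\|X_i\|_{L^p}^2\Big)^{1/2}\le\operatorname{poly}(n)\sqrt d .\tag{10}
$$
In particular, $\|X\|_{L^{2q}}=O(d)$. By (6) and (9), $P(v)\le(3+2X/d)^q$. This proves (7).

Now take the density $\kappa$. From (9),
$$\big||v_i|^2-|\theta_i|^2\big|\le3\beta_i^{3/2}(1+|w_i|)^4.$$
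So $\|v^k\|^2$ has variance at most $\operatorname{poly}(n)\sum_i\beta_i^3\le\operatorname{poly}(n)d^{3/2}$. By Hölder's inequality, the shifts change its mean by at most
$$\operatorname{poly}(n)\sum_{i:\,h_i\ne0}\beta_i^{3/2}\le\operatorname{poly}(n)\,d^{0.825}.$$
Apply Chebyshev's inequality, using (D3) and (10). For a sufficiently small constant $\gamma$, with probability at least $1-d^{-1/4}$ we have, for every $k$,
$$
R_k^2-4d^{0.9}\le\|v^k\|^2\le R_k^2,\qquad\|v^k-\theta^k\|\le\epsilon\sqrt d/8.\tag{11}
$$

Fix $v$ satisfying (11). By (6), $1-o(1)\le P(v)\le1$. Each path touches at most $q$ entries. So there is a position $j\in[d]$ such that the paths touching position $j$ of any input have total weight at most $q/d$.

Obtain a unit vector $y_k$ from $v^k/R_k$ by increasing the modulus of its $j$th entry. This moves the vector by at most $2d^{-0.05}$. Comparing successively with $v^k/\|v^k\|$ and $\theta^k/\|\theta^k\|$ gives
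$$
\operatorname{dist}(x_k,y_k)\le2d^{-0.05}+4d^{-0.1}+\epsilon/2\le\epsilon,
$$
where we used $\epsilon\ge d^{-1/40}$.

For a path avoiding position $j$, the formal weight equals its probability in a true execution on $y_1,\dots,y_C$. Tolerance therefore gives $\sum_{\ell\ne\ell^*}P_\ell(v)\le0.1+q/d$, and hence $P_{\ell^*}(v)\ge0.9-o(1)$.

By (7) and Cauchy–Schwarz, the event that (11) fails contributes at most $e^{O(q)}d^{-1/8}$ to $\mathbb EP(v)$. This is $o(1)$ for small $\eta$, which proves (8).

**Step 4: The estimator.** We use $t_i'=\operatorname{Re}\hat t_i'$ to find the entries that the algorithm reads often. Define
$$
\mu_S=\int f_S\;d\bigotimes_{i\in S}J_{t_i'},\qquad H=\Big\{i:\sum_{S\ni i}\mu_S>d^{-1/4}\Big\}.
$$
Then compute
$$
\hat f_{\ell,S}=\int f_{\ell,S}\;d\Big(\bigotimes_{i\in S\cap H}K_{t_i'}\otimes\bigotimes_{i\in S\setminus H}K_{\hat t_i}\Big),\qquad\hat P_\ell=\sum_S\hat f_{\ell,S},
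$$
and output the $\ell$ that maximizes $\operatorname{Re}\hat P_\ell$. These quantities depend only on the data and on the description of the SQ algorithm.

For the analysis, put $D_i=B_1e^{|\zeta_i'|}$ and $G_i=B_1e^{5|\zeta_i|}$. Write $D_S$ and $G_S$ for their products over $S$. By (D2), both $\mathbb ED_i^3$ and $\mathbb EG_i^2$ are at most some $A=e^{O(s)}$. By (5),
$$J_{t_i}\le D_iJ_{t_i'},\qquad J_{t_i'}\le D_iJ_{t_i}.$$

Let $\Xi=\sum_S\mu_SD_S^2\ge\sum_S\mu_S$. Independence of the $\zeta_i'$, followed by (7) with density $r$ and no shifts, gives
$$
\mathbb E\,\Xi\le A^q\sum_S\int f_S\;d\bigotimes_{i\in S}J_{t_i}\le A^qe^{O(q)}=e^{O(\eta n)}.
$$
Choose $\eta$ so that this bound, and $A^q$, are at most $d^{0.01}$. With probability $1-o(1)$ we then have $\Xi\le d^{0.02}$ and $\max_i|\zeta_i'|\le n^2$. Condition on such a value of $\hat t'$. It fixes $H$, and
$$|H|\le q\,\Xi\,d^{1/4}\le d^{0.3}.$$

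*The mean.* By (D1) and independence, $\mathbb E\hat P_\ell=\mathbb EP_\ell(v)$. Here $v$ is as in Step 3 with density $\kappa$, with $h_i=\operatorname{Re}\zeta_i'$ for $i\in H$ and $h_i=0$ otherwise. So the means satisfy (8).

*The variance.* By (5), both $K_{t_i'}$ and $|K_{\hat t_i}|$ are at most $G_iD_iJ_{t_i'}$. Hence $\sum_\ell|\hat f_{\ell,S}|\le\mu_SD_SG_S$, and
$$\sum_\ell\mathbb E|\hat f_{\ell,S}|^2\le A^q\mu_S^2D_S^2.$$
Write $S\sim S'$ if the two sets share an index outside $H$. For all other pairs, the corresponding terms are independent. By the definition of $H$,
$$
\sum_{S\sim S'}\mu_S\mu_{S'}\le\sum_{i\notin H}\Big(\sum_{S\ni i}\mu_S\Big)^2\le q\,\Xi\,d^{-1/4}.
$$
Two applications of Cauchy–Schwarz now give
$$
\begin{aligned}
\sum_\ell\operatorname{Var}\hat P_\ell&\le A^q\sum_{S\sim S'}\mu_S\mu_{S'}D_SD_{S'}\\
&\le A^q\big(q\,\Xi\,d^{-1/4}\big)^{1/2}\,\Xi\le\sqrt n\,d^{-0.085}.
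\end{aligned}
$$
With probability $1-o(1)$, all the $\hat P_\ell$ are therefore within $0.1$ of their means simultaneously. By (8), the output is $\ell^*$. ∎

Theorems 1 and 2 together prove (1) and (2).

## VI. Comments on tolerance

The requirement emphasized in [1] is that the inputs be far apart. This is weaker than tolerance, since an algorithm may still depend on one tiny entry. Call a task *$\epsilon$-separated* if any two input tuples with different answers are at distance more than $\epsilon$ in some position. For these tasks, one query already reaches the cost of tomography.

**Proposition 4.** For $d^{-1/40}\le\epsilon\le\epsilon_0$, the largest copy complexity of an $\epsilon$-separated task solved by one Query, with no tolerance required, is $\Theta(d/\epsilon^2)$.

*Proof.* Estimates of the inputs to within $\epsilon/2$ determine the answer. Lemma 5 provides them from $O(d/\epsilon^2)$ copies.

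For the lower bound, take the coded parity search problem with $q=n$, but place the blocks among coordinates $2,\dots,d$. Require that a vector of type $\ell$ have first entry $\ell$. One Query solves this task, by checking whether that entry is zero. The decoder of Proposition 3 still has tolerance $\epsilon$, so the task is $\epsilon$-separated.

In the proof of Theorem 1, setting (i), the first mode adds $\|\Pi(0)-\Pi(\alpha)\|_1\le2\alpha$ to (4). This is at most $1/4$ when $T_0\ge32$. Fixing one entry changes $\mathbb E\|a\|^2$ by only $O(\Lambda^2/d)$, so the vectors remain admissible with probability $1-o(1)$. The proof of Lemma 3 then gives $N>\alpha^2\Lambda^2/4=\Omega(d/\epsilon^2)$. ∎

Thus tolerance cannot be replaced by separation in Theorem 2.

## VII. Discussion

At small constant tolerance and with a constant number of accesses, the $\Omega(2^{n/2})$ separation of [1] can be raised to $\Theta(2^n/n)$ and no further. One query to a real vector attains this. The cost then grows linearly with the number of accesses, until it reaches that of tomography at $q=\Theta(n)$. Since our hard inputs are real, copies of the conjugate state do not help, although they make the real vector search problem easy [4].

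Ref. [1] proposes giving classical algorithms measurement data in place of SQ access. Our results give the worst-case price of this change for tolerant algorithms. The measurement in Theorem 2 acts on each input separately, and it depends on the task only through the number of copies. By Theorem 1, joint measurements designed for the task improve on (1) by at most a constant factor in the worst case.

Three questions remain open. Our measurement is collective across copies, and we do not know whether single-copy measurements achieve the same bounds. We have not determined the optimal dependence on $\epsilon$ for nonnegative inputs. Finally, we have not bounded the cost of evaluating the estimator, and it would be useful to know when this can be done in time close to the number of copies.

## References

[1] J. Cotler, H.-Y. Huang and J. R. McClean. Revisiting dequantization and quantum advantage in learning tasks. arXiv:2112.00811.

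[2] E. Tang. Quantum principal component analysis only achieves an exponential speedup because of its state preparation assumptions. *Phys. Rev. Lett.* 127, 060503 (2021).

[3] M. C. Caro, P. Naik and J. Slote. Testing classical properties from quantum data. arXiv:2411.12730.

[4] E. Tang, J. Wright and M. Zhandry. Conjugate queries can help. arXiv:2510.07622.

[5] F. G. Jeronimo, N. Magrafta, J. Slote and P. Wu. Coherence in property testing: quantum-classical collapses and separations. arXiv:2411.15148.

[6] C. Canonne and R. Rubinfeld. Testing probability distributions underlying aggregated data. arXiv:1402.3835.

[7] G. Valiant and P. Valiant. The power of linear estimators. FOCS 2011.

[8] M. Murça, P. K. Faehrmann and Y. Omar. An access model for quantum encoded data. arXiv:2412.01889.

[9] E. Fischer, O. Lachish and Y. Vasudev. Trading query complexity for sample-based testing and multi-testing scalability. FOCS 2015.

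[10] M. Dall'Agnol, T. Gur and O. Lachish. A structural theorem for local algorithms with applications to coding, testing, and privacy. SODA 2021.

[11] G. Goldberg, T. Gur and S. Saraogi. Lower bounds for adaptive relaxed locally decodable codes via the capped Horvitz–Thompson estimator. arXiv:2611.04678.

[12] O. Lepski, A. Nemirovski and V. Spokoiny. On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields* 113 (1999).

[13] L. A. Stefanski and R. J. Carroll. Deconvoluting kernel density estimators. *Statistics* 21 (1990).

[14] L. A. Stefanski. Unbiased estimation of a nonlinear function of a normal mean with application to measurement error models. *Comm. Statist. Theory Methods* 18 (1989).

[15] A. E. Ingham. A note on Fourier transforms. *J. London Math. Soc.* 9 (1934).

[16] M. Hayashi. Asymptotic estimation theory for a finite-dimensional pure state model. *J. Phys. A* 31 (1998).

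[17] H. Chen, R. Cramer, S. Goldwasser, R. de Haan and V. Vaikuntanathan. Secure computation from random error correcting codes. EUROCRYPT 2007.
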